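\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defin}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\LARGE \bf
A Short Proof of Stability for Open Multi-agent Systems\\
over Dynamic Undirected Signed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short, self-contained proof of the stability and bipartite-consensus theorems of Sekercioglu, Fontan and Dimarogonas for open networks of single integrators over undirected signed graphs. For finitely many modes and bounded impulses, we show that the edge errors are globally uniformly practically stable under every positive average dwell time, with an explicit ultimate bound. The original lower bound on the dwell time is therefore unnecessary. If the switching stops and the last graph is connected, the agents reach bipartite consensus when that graph is structurally balanced, and converge to zero otherwise. The proof follows the Euclidean norm of the errors, using the spectral theorem, the triangle inequality and a count of the switching instants.
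\end{abstract}

\section{Introduction}
In an open multi-agent system (OMAS), agents arrive and depart while a distributed protocol is running, as in an online community or a robot team whose members leave to recharge. Each arrival may undo part of the agreement already reached, so one asks whether the protocol removes disagreement as fast as it is introduced.

Hendrickx and Martin \cite{HM} studied this question for gossip algorithms. Franceschelli and Frasca \cite{FF} obtained stability in discrete time from contraction and bounded arrivals. In continuous time, Xue \textit{et al.} \cite{Xue} treated an OMAS as a switched system of varying dimension and gave a criterion based on multiple Lyapunov functions and average dwell times. Mironchenko \cite{Mir} developed input-to-state stability for such systems.

Antagonism between agents is modeled by negative edges. On a fixed connected signed graph, Altafini's protocol \cite{Alt} leads to two camps with opposite values if the graph is structurally balanced, and to zero if it is not. Time-varying graphs on a fixed set of agents are treated in \cite{PMC}. Sekercioglu, Fontan and Dimarogonas \cite[Theorems 4 and 5]{SFD} extended the dichotomy to OMAS and proved practical stability of the edge errors, provided the average dwell time exceeds a threshold. Their proof determines the ranks of the signed Laplacians, solves a modified Lyapunov equation for the singular edge Laplacian of each mode, compares the resulting functions at the switches, and invokes the criterion of \cite{Xue}. Later work on digraphs \cite{SFD2} and on constrained double integrators \cite{SDD} also relies on that criterion and its threshold.

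In this paper, we prove both theorems of \cite{SFD} directly and without the threshold. With finitely many modes and bounded impulses, any positive average dwell time gives practical stability (Theorem~\ref{thm:practical}). If there is a last mode, the errors tend to zero, and if its graph is connected, its balance determines the limit of the agents (Theorem~\ref{thm:limit}).

The proof measures the errors by their Euclidean norm in every mode. This norm decays exponentially between switches, and a switch increases it by at most the size of the impulse. Since nothing is amplified, it only remains to add up the decayed impulses. The ingredients are classical. The squared norm is the Laplacian potential, used for consensus in \cite{OSM,DJ} and on signed graphs in \cite{Alt}. The principle that non-amplifying impulses are compatible with arbitrarily small average dwell times appears in the work of Hespanha, Liberzon and Teel \cite{HLT}, and the accumulation of arrivals is analogous to that in \cite{FF}. Our contribution is to observe that these ideas suffice for the theorems of \cite{SFD}. No result from the cited works is used in the proofs.

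\textit{Notation:} We write $|\cdot|$ for the Euclidean norm and the matrix norm it induces, and $\mathcal N(A)$ for the kernel of $A$. Signals are right-continuous, and $e(t^-)$ is a left limit.

\section{Preliminaries on Signed Graphs}
A signed graph on $N$ nodes is given by weights $a_{ij}=a_{ji}\in\{0,\pm1\}$ with $a_{ii}=0$. Its $M$ edges are the pairs with $a_{ij}\neq0$. The graph is \textit{structurally balanced} (SB) if there is a vector $d\in\{\pm1\}^N$ with $d_i=a_{ij}d_j$ on every edge; the signs of $d$ label the two camps. Otherwise it is \textit{structurally unbalanced} (SUB).

Orient the edges arbitrarily. The incidence matrix $E\in\mathbb R^{N\times M}$ and the Laplacian $L$ are defined by
\begin{equation}\label{eq:E}
(E^\top x)_k=x_i-a_{ij}x_j,\qquad L=EE^\top,
\end{equation}
where the $k$th edge goes from $i$ to $j$. The following fact is classical \cite{Zas,Alt}.

\begin{lem}\label{lem:kernel}
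For a connected signed graph, $\mathcal N(E^\top)$ is spanned by $d$ if the graph is SB, and is $\{0\}$ if it is SUB.
\end{lem}
\begin{proof}
The equation $E^\top z=0$ says that $z_i=a_{ij}z_j$ on every edge. By connectivity, $z$ is then determined by $z_1$, and all its entries have the same modulus. Hence the kernel has dimension at most one, and it is nonzero exactly when it contains a vector of $\{\pm1\}^N$, which is the definition of SB.
\end{proof}

\section{Model and Problem Formulation}\label{sec:model}
We use the model of \cite{SFD}. Each mode $\phi\in\mathcal P$ is a signed graph with $N_\phi$ nodes, weights $a_{\phi,ij}$ and matrices $E_\phi$, $L_\phi$. A signal $\sigma:[t_0,\infty)\to\mathcal P$ selects the mode. It switches at instants $t_1<t_2<\cdots$ later than $t_0$, finitely often in any bounded interval.

In mode $\phi$, agent $i$ obeys $\dot x_i=-k_1\sum_j|a_{\phi,ij}|(x_i-a_{\phi,ij}x_j)$, with $k_1>0$. The closed loop and its \textit{edge errors} are thus
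\begin{equation}\label{eq:flow}
\dot x=-k_1L_\phi x,\qquad e=E_\phi^\top x,
\end{equation}
so that $\dot e=-k_1E_\phi^\top E_\phi e$. At a switch, the errors change by
\begin{equation}\label{eq:jump}
e(t_l)=\Xi_l\,e(t_l^-)+\Phi_l,\qquad |\Xi_l|\le1.
\end{equation}
In \cite{SFD}, $\Xi_l$ is a submatrix of an identity matrix that keeps the surviving edges, and the impulse $\Phi_l$ accounts for new edges and changes of sign. We need only the norm bound on $\Xi_l$.

\begin{ass}\label{ass:finite}
The set $\mathcal P$ is finite.
\end{ass}
\begin{ass}\label{ass:impulse}
There is $\bar\Phi\ge0$ with $|\Phi_l|\le\bar\Phi$ for all $l$.
\end{ass}

Assumption~\ref{ass:finite} is stated in \cite{SFD}. Assumption~\ref{ass:impulse} is used there tacitly, when $\lambda_{\max}(P_\phi)|\Phi_l|^2$ is treated as a constant in the proof of Theorem~4, and is explicit in \cite{Xue,SFD2}. Example~\ref{ex:flip} below shows that it cannot be dropped.

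\begin{defin}[\cite{Xue,SFD}]\label{def:adt}
The signal $\sigma$ has \textit{transition-dependent average dwell times} $\tau_{\hat\phi,\phi}>0$ if there are constants $\hat N_{\hat\phi,\phi}\ge0$ such that, for all consecutive modes $\hat\phi,\phi$ and all bounded intervals $I\subset[t_0,\infty)$,
\begin{equation}\label{eq:tdadt}
n_{\hat\phi,\phi}(I)\le\hat N_{\hat\phi,\phi}+T_\phi(I)/\tau_{\hat\phi,\phi}.
\end{equation}
Here $n_{\hat\phi,\phi}(I)$ counts the switches from $\hat\phi$ to $\phi$ in $I$, and $T_\phi(I)$ is the time spent in $\phi$ during $I$.
\end{defin}

Imposing \eqref{eq:tdadt} only on intervals $[a,b)$, as in \cite{SFD}, is equivalent, by a passage to the limit in the endpoints. Summing \eqref{eq:tdadt} over the transitions shows that an interval of length at most $r$ contains at most
\begin{equation}\label{eq:count}
N_0+\rho r
\end{equation}
switches, where $N_0:=\sum\hat N_{\hat\phi,\phi}$ and $\rho:=\sum1/\tau_{\hat\phi,\phi}$.

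There are two objectives. The first is \textit{global uniform practical stability}: a bound $|e(t)|\le\beta(|e(t_0)|,t-t_0)+\varepsilon$ for all $t\ge t_0$, with $\beta\in\mathcal{KL}$ and $\varepsilon\ge0$ common to all initial states and admissible signals. The second is convergence to \textit{bipartite consensus}, $x(t)\to\alpha d$ for some $\alpha\in\mathbb R$, or to \textit{trivial consensus}, $x(t)\to0$.

\section{Decay of the Edge Errors in One Mode}
By Assumption~\ref{ass:finite}, we may fix $\gamma>0$ such that $k_1\mu\ge\gamma$ for every positive eigenvalue $\mu$ of every $L_\phi$.

\begin{lem}\label{lem:flow}
In a fixed mode $\phi$, every solution of \eqref{eq:flow} satisfies
\[
|e(t)|\le\exp(-\gamma t)\,|e(0)|,\qquad t\ge0,
\]
and $x(t)$ tends to the orthogonal projection of $x(0)$ onto $\mathcal N(E_\phi^\top)$.
\end{lem}
\begin{proof}
Write $x(0)=\sum_ic_iv_i$ in an orthonormal eigenbasis of $L_\phi$, with eigenvalues $\mu_i=|E_\phi^\top v_i|^2\ge0$. Since $|e|^2=x^\top L_\phi x$,
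\begin{align*}
x(t)&=\sum_i c_i\exp(-k_1\mu_it)\,v_i,\\
|e(t)|^2&=\sum_i\mu_i\,c_i^2\exp(-2k_1\mu_it).
\end{align*}
In the second sum, the terms with $\mu_i=0$ vanish and the others decay at rate at least $2\gamma$. In the first, only the terms with $\mu_i=0$ survive as $t\to\infty$, and the corresponding $v_i$ span $\mathcal N(E_\phi^\top)$.
\end{proof}

\section{Practical Stability and Bipartite Consensus}
We now prove the two main results.

\begin{thm}\label{thm:practical}
Let Assumptions~\ref{ass:finite} and~\ref{ass:impulse} hold, and let $\sigma$ have any positive average dwell times in the sense of Definition~\ref{def:adt}. Then every solution of \eqref{eq:flow}--\eqref{eq:jump} satisfies, for all $t\ge t_0$,
\begin{equation}\label{eq:main}
|e(t)|\le\exp(-\gamma(t-t_0))\,|e(t_0)|+\bar\Phi\Big(N_0+\frac{\rho}{\gamma}\Big).
\end{equation}
In particular, the errors are globally uniformly practically stable, and globally uniformly exponentially stable if $\bar\Phi=0$.
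\end{thm}
\begin{proof}
By \eqref{eq:jump}, $|e(t_l)|\le|e(t_l^-)|+\bar\Phi$. Alternating this inequality with Lemma~\ref{lem:flow} gives
\begin{align*}
|e(t)|\le{}&\exp(-\gamma(t-t_0))\,|e(t_0)|\\
&+\bar\Phi\sum_{t_0<t_l\le t}\exp(-\gamma(t-t_l)).
\end{align*}
The $l$th term of the sum equals $\int_{t-t_l}^\infty\gamma\exp(-\gamma r)\,dr$. A given $r$ occurs in one such integral for each switch in $[t-r,t]$. By \eqref{eq:count}, the sum is therefore at most
\[
\int_0^\infty(N_0+\rho r)\,\gamma\exp(-\gamma r)\,dr=N_0+\frac{\rho}{\gamma},
\]
which proves \eqref{eq:main}.
\end{proof}

\begin{thm}\label{thm:limit}
Let Assumption~\ref{ass:finite} hold, and let $\bar\phi$ be the last mode, active on $[t_f,\infty)$. Then every solution satisfies
\[
|e(t)|\le\exp(-\gamma(t-t_f))\,|e(t_f)|,\qquad t\ge t_f,
\]
so $e(t)\to0$. If the graph of $\bar\phi$ is connected, the following also hold.
\begin{enumerate}
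\item[(i)] If it is SB, with sign vector $d$, the agents reach bipartite consensus: $x(t)\to\alpha d$ with $\alpha=d^\top x(t_f)/N_{\bar\phi}$.
\item[(ii)] If it is SUB, they reach trivial consensus: $x(t)\to0$.
\end{enumerate}
\end{thm}
\begin{proof}
Lemma~\ref{lem:flow}, applied from $t_f$, gives the estimate and shows that $x(t)$ tends to the orthogonal projection of $x(t_f)$ onto $\mathcal N(E_{\bar\phi}^\top)$. By Lemma~\ref{lem:kernel}, this projection is $\alpha d$ in case (i) and $0$ in case (ii).
\end{proof}

\begin{remark}
Theorems~\ref{thm:practical} and~\ref{thm:limit} contain Theorems~4 and~5 of \cite{SFD}, respectively. There, the graph is kept connected in all modes \cite[Assumption 2 and Remark 1]{SFD}, whereas we need this only for the last graph in (i) and (ii). Both theorems of \cite{SFD} also require $\tau_{\hat\phi,\phi}\ge\ln(\Omega_{\phi,\hat\phi})/\gamma_\phi$, where
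\begin{equation}\label{eq:threshold}
\Omega_{\phi,\hat\phi}=2\,\frac{\lambda_{\max}(P_\phi)}{\lambda_{\min}(P_{\hat\phi})},\qquad
\gamma_\phi=\frac{k_1}{\lambda_{\max}(P_\phi)},
\end{equation}
and $P_\phi$ solves the Lyapunov equation of mode $\phi$. The eigenvalue ratio comes from changing the norm at each switch, and the factor $2$ from squaring \eqref{eq:jump}. Our proof does neither, so the corresponding constant is $1$ and the threshold disappears.
\end{remark}

\section{Examples and Persistent Switching}
The proof of the main results is complete, and this section only examines their hypotheses. The first example shows that the bound on the impulses is needed, however slow the switching.

\begin{example}\label{ex:flip}
Two agents joined by a positive edge start at $x_1=x_2=R$, so $e=0$. At a single switch the edge becomes negative, and $|e|$ jumps to $2|R|$. Since $R$ is arbitrary, no bound $\beta(|e(t_0)|,t-t_0)+\varepsilon$ holds for all initial states.
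\end{example}

The existence of a last mode is part of the statement and of the proof of \cite[Theorem 5]{SFD}. The second example shows that it cannot be replaced by finiteness of $\mathcal P$ and slow switching.

\begin{example}\label{ex:arrivals}
Agents $1$ and $2$ share a positive edge. Every $2h$ time units, a third agent joins with state $x_2+1$ and a positive edge to agent $2$, and it leaves $h$ time units later. There are two modes, both connected, and $\bar\Phi=1$. Condition \eqref{eq:tdadt} holds with $\hat N_{\hat\phi,\phi}=1$ and $\tau_{\hat\phi,\phi}=h$. At each arrival $|e|\ge1$, so $e(t)\not\to0$, however large $h$ is.

The two Laplacians have spectra $\{0,2\}$ and $\{0,1,3\}$, so we may take $\gamma=k_1$. Theorem~\ref{thm:practical} then gives the ultimate bound $2+2/(k_1h)$ for every $h>0$. By comparison, \eqref{eq:threshold} with the choice $P_\phi=\frac12(E_\phi^\top E_\phi)^{-1}$ of \cite{SFD} requires $h\ge(\ln2)/k_1$.
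\end{example}

The errors do converge without a last mode in two cases. The first is that $\Phi_l\to0$ in Theorem~\ref{thm:practical}, as one sees by applying \eqref{eq:main} from later and later initial times. The second covers networks that agents join but never leave, because Assumption~\ref{ass:finite} then allows only finitely many arrivals. The consensus in modulus on which it rests is known in greater generality \cite{PMC}.

\begin{prop}
Let Assumption~\ref{ass:finite} and \eqref{eq:tdadt} hold, and let the graph of every mode be connected. Suppose that after some time the set of agents is fixed and $x$ is continuous. Then $e(t)\to0$, even if edges and signs change infinitely often.
\end{prop}
\begin{proof}
After that time there are $N$ agents, and $\frac{d}{dt}|x|^2=-2k_1|e|^2$ between switches. Hence $|x|$ converges, $\dot x$ is bounded, and $|e|^2$ is integrable. Let $g:=\max_i|x_i|-\min_i|x_i|$. Across the $k$th edge, $|x_i|$ and $|x_j|$ differ by at most $|e_k|$, so connectivity gives $g\le N|e|$. Thus $g^2$ is integrable and uniformly continuous, and so tends to zero (Barbalat's lemma). Each $|x_i|$ therefore converges and, by continuity, $x$ tends to some $z$.

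A mode $\phi$ that is active at arbitrarily large times is active for an infinite total time: either it is the last mode, or it is entered infinitely often and \eqref{eq:tdadt} applies. Along those times $|e|\to|E_\phi^\top z|$, so integrability forces $E_\phi^\top z=0$. Eventually only such modes occur, and they are finite in number. Hence $e(t)\to0$.
\end{proof}

\section{Conclusions}
For single integrators over undirected signed graphs, with finitely many modes and bounded impulses, practical stability holds under every positive average dwell time. If the switching stops at a connected graph, the kernel of its transposed incidence matrix decides between bipartite and trivial consensus. Both facts follow from one eigenvector expansion and a sum over the switches. The expansion uses the symmetry of the Laplacian, so the argument does not cover the digraphs of \cite{SFD2}, and we make no claim about the dwell-time threshold in that setting.

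\end{document}
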